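# Two Views Are All You Need, Unless the Hidden Label Is Binomial, Poisson or Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theory explains why classifiers learn linear representations: if the latent variables follow an exponential family given the label, minimizing cross-entropy recovers them up to an affine map. The argument needs the label. In paired data the label is hidden, and we know only that two samples share it. Mixtures seen through two views are in general not identifiable. We determine when two views suffice, with the generators, the base densities and the light-tailed prior all unknown. We prove that cross-entropy minimization over pairs recovers the latents and the posterior of the hidden label up to affine maps, unless a reweighting of the prior has a binomial, Poisson or Gaussian component. For bounded latents, each of these three exceptions destroys identifiability, so the condition is exact. With $K$ classes and bounded $d$-dimensional latents, $K=d+1$ never suffices, while a generic configuration of $K\ge d+2$ does. The same method gives an exact condition for identifying an unknown label-noise matrix from a single noisy label, without anchor points.

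## 1 Introduction

Much of representation learning relies on data that come in pairs: two crops of an image, an image and its caption, or two windows of a recording. The members of a pair share a cause that is never observed. Whether such pairs determine the underlying representation is a basic question for self-supervised and multimodal learning.

When the cause is observed, the answer is known. Reizinger et al. (2025), building on nonlinear Independent Component Analysis (ICA) (Hyvärinen & Morioka, 2016), describe each class by a cluster vector that exponentially tilts the latent distribution. At the cross-entropy optimum, the learned log-odds equal the true ones, and the unknown generator cancels. If the cluster vectors affinely span the latent space, the resulting equations force the encoder to invert the data generating process (DGP) linearly.

Hiding the label changes the problem. A single view identifies nothing (Hyvärinen & Pajunen, 1999). Three views identify a finite mixture with linearly independent components (Allman et al., 2009). Two views are the borderline case and the one used in practice, and here even a two-class mixture has a continuum of decompositions (Hall & Zhou, 2003). To our knowledge, it has been open which exponential-family models are determined by pairs.

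We answer this question by carrying the log-odds argument over to a hidden label. The generator still cancels, and the posterior means of the label take over the role of the cluster vectors. The equation that remains is nonlinear, and we classify the priors for which it has non-affine solutions. Our **contributions** are:

- We prove that pairs identify the latents and the label posterior up to affine maps for every light-tailed prior outside three explicit families, and that all three families fail for bounded latents (Thm. 1).
- We show that $d+2$ is the sharp number of classes for generic two-view identifiability, however much the classes overlap (Cor. 1).
- We replace the second view by a corrupted label and characterize when its unknown noise matrix is identifiable (Thm. 2).

## 2 Background

**Identifiable representations from pairs.** With an observed auxiliary variable, exponential-family models are identifiable up to affine maps (Hyvärinen & Morioka, 2016; Khemakhem et al., 2020; Roeder et al., 2021; Reizinger et al., 2025). Results for pairs substitute other structure for the label. Gresele et al. (2019) use independent sources. Von Kügelgen et al. (2021) and Daunhawer et al. (2023) assume exactly shared content and recover it up to a nonlinear bijection. Zimmermann et al. (2021) and Mikulasch & Zenke (2026) prescribe the form of the conditional law of one view given the other. Han et al. (2026) obtain affine recovery for Gaussian and other Lancaster-type pairs. These results do not cover a hidden label with an unknown prior and unknown base densities.

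Our model is a two-view exponential-family *recognition-parametrised model* (Walker et al., 2023) with a free prior. A recent preprint (arXiv:2612.49199) gives sufficient conditions for identifiability in that model class. We have seen only an excerpt of it and do not compare hypotheses. Our aim is a two-view condition that is also necessary.

**Mixtures and label noise.** Known conditions that make nonparametric two-view mixtures identifiable require unbounded likelihood ratios between classes (Vandermeulen & Scott, 2019; Matchev & Shyamsundar, 2020). The same holds for anchor points (Patrini et al., 2017) and sufficiently scattered posteriors (Li et al., 2021) in label-noise learning. An alternative is to collect three labels per sample (Liu et al., 2023). Our theorems allow all likelihood ratios to be bounded. They use instead the low dimension of the representation beneath the softmax.

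**Origins of the tools.** The log-odds and affine-generator steps follow Reizinger et al. (2025). Comparing coordinate systems through a symmetry algebra is familiar from complex geometry (Fels & Kaup, 2011) and algebraic statistics (Maraj & Pal, 2023). The obstruction in Thm. 2 is an analogue of the roots of a toric variety (Demazure, 1970). Our exceptional laws are three of the six families of Morris (1982), which also appear in Eagleson (1964) and, in conditional form, in Casalis (1996). The proofs do not rely on these classifications.

## 3 Theory

We define the DGP and the objective in §3.1 and state the main result in §3.2. We treat noisy labels in §3.3 and compare the forms of supervision in §3.4. All proofs are in Appxs. A and B.

**Motivation.** A two-view mixture is a matrix factorization, and an invertible matrix can be moved from one factor to the other. However, the outputs of a softmax on a $d$-dimensional representation lie on a curved $d$-dimensional surface. Most linear maps do not preserve the form of that surface. This suggests the question:

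> *When does the softmax structure alone remove the ambiguity of a hidden label?*

### 3.1 Setup

**The DGP.** A subset of $\mathbb R^d$ is an *affine generator system* if it lies in no affine hyperplane.

**Assumptions 1 (Two views of a hidden label).**

1. The hidden label $s\in\mathbb R^d$ has a law $\nu$ whose support is an affine generator system.
2. Given $s$, the latents $z_1,z_2\in\mathbb R^d$ are independent, with Lebesgue densities
$$p(z_k\mid s)=q_k(z_k)\,e^{\langle s,z_k\rangle}/Z_k(s),$$
where $q_1,q_2\ge0$ are arbitrary measurable functions.
3. The views are $x_k=g_k(z_k,\epsilon_k)$. The nuisance variables $\epsilon_1,\epsilon_2$ are independent of each other and of $(s,z_1,z_2)$. Each $g_k$ is measurable, and $z_k$ is a measurable function of $x_k$.
4. The *reweighted prior* $\mu\propto\nu/(Z_1Z_2)$ can be normalized to a probability measure, and
$$\Lambda(u)=\log\int e^{\langle s,u\rangle}\mu(ds)$$
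is finite for all $u\in\mathbb R^d$.

The label may be discrete or continuous, and its coordinates may be dependent. Item 2 says that its posterior given one view is a linear softmax of that view's latent. Item 4 holds whenever $\nu$ has bounded support, because $\log Z_k(s)\ge-C(1+|s|)$ for some $C$. It holds for *every* $\nu$ if $q_1>0$ everywhere, because $\log Z_1$ then grows superlinearly.

**The objective.** The learner chooses a width $\hat d\le d$, measurable encoders $f_1,f_2$ into $\mathbb R^{\hat d}$, and a measurable offset $o$. It also chooses a probability measure $\hat\mu$ of weight vectors whose log-Laplace transform $\hat\Lambda$ is finite everywhere. The score of a pair is
$$r(x_1,x_2)=\hat\Lambda\big(f_1(x_1)+f_2(x_2)\big)+o(x_2).$$
For finitely many weight vectors, the first term is $\log\sum_c\hat\mu_c e^{\langle w_c,f_1+f_2\rangle}$. This is a linear classification head with the label summed out.

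Fix $N\ge2$. Let $(x_1,x_2^1)$ be a true pair, and draw $x_2^2,\dots,x_2^N$ independently from the second marginal. The loss is the cross-entropy of picking the true partner (van den Oord et al., 2018):
$$\mathcal L_{\rm pair}=\mathbb E\Big[-\log\frac{e^{r(x_1,x_2^1)}}{\sum_{j=1}^Ne^{r(x_1,x_2^j)}}\Big].\tag{1}$$

### 3.2 Main result: pairs identify both the latents and the hidden label

**Definition 1 (Exceptional prior).** The measure $\mu$ is *exceptional* if, after an invertible affine change of coordinates, $s=(s',s'')$ and the law of $s'$ given $s''$ has one of these forms:

- **(B)** $\mathrm{Binomial}(n(s''),p)$, with $s'$ scalar and $0<p<1$ fixed;
- **(P)** $\mathrm{Poisson}(\rho(s''))$, with $s'$ scalar;
- **(G)** $\mathcal N(0,\Sigma(s''))$, with $s'$ of any positive dimension.

Here $n,\rho,\Sigma$ are affine functions, possibly constant, and $s''$ may be empty.

**Theorem 1 (Identifiability from two views).** *Let Assums. 1 hold.*

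*(a) If $\mu$ is not exceptional, every global minimizer of (1) has $\hat d=d$ and*
$$f_k(x_k)=Az_k+c_k\quad\text{almost surely},\qquad k=1,2,$$
*with one invertible matrix $A$. Moreover, a fixed invertible affine map carries the learned posterior, proportional to $e^{\langle w,f_1+f_2\rangle}\hat\mu(dw)$, to the true posterior of $s$ given $(x_1,x_2)$.*

*(b) If $\mu$ is exceptional and $z_1,z_2$ are bounded, there is a global minimizer with $\hat d=d$ for which $f_1(x_1)$ is not almost surely an affine function of $z_1$.*

**Remark.** The dichotomy belongs to the model and does not depend on the loss. Any $d$-dimensional DGP that satisfies Assums. 1 and has the same law of pairs supplies a global minimizer. Conversely, the minimizers constructed for (b) define such DGPs.

**Intuition.** The two views interact only through $\Lambda(z_1+z_2)$. This is unchanged when a vector is added to $z_1$ and subtracted from $z_2$. A second solution would have the same symmetry in its own coordinates. Because the posterior means of $s$ affinely span $\mathbb R^d$, all infinitesimal symmetries lie in a finite-dimensional space that is closed under differentiation. They are therefore built from exponentials and polynomials. An exponential forces a binomial or Poisson component, and a second solution built from polynomials forces a Gaussian one.

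For finitely many classes, a strengthening of the affine generator condition excludes all exceptions.

**Definition 2 (Shift-robust system).** A finite set $\mathcal V\subset\mathbb R^d$ is *shift-robust* if $\{v\in\mathcal V:v+\lambda\notin\mathcal V\}$ is an affine generator system for every $\lambda\ne0$.

**Corollary 1.** *Let Assums. 1 hold.*

1. *If $\nu$ has bounded support and no nonconstant affine function of $s$ is almost surely an integer, then $\mu$ is not exceptional. This covers every compactly supported prior with a density.*
2. *If the support of $\nu$ is finite and shift-robust, then $\mu$ is not exceptional, whatever the class probabilities. Almost every set of $K\ge d+2$ cluster vectors is shift-robust.*
3. *If the support has exactly $d+1$ points, then $\mu$ is exceptional.*

### 3.3 Supervised classification with corrupted labels

With finitely many classes, the second view can be a discrete proxy for the label.

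**Assumptions 2 (One view and one noisy label).** The hidden class $c\in\{1,\dots,K\}$ takes each value with positive probability. The cluster vectors $\mathcal V=\{v_c\}$ are distinct and form an affine generator system of $\mathbb R^d$. A view $x$ with latent $z$ is generated from $s=v_c$ as in Assums. 1. The observed label $y$ takes finitely many values and satisfies $\mathbb P(y\mid c,x)=T_{yc}$, where $T$ is unknown and has rank $K$.

The learner chooses a measurable encoder $f$ of width $\hat d\le d$, a $K$-class linear head $(W,\beta)$, and a column-stochastic matrix $\hat T$. It minimizes
$$\mathcal L_{\rm noisy}=\mathbb E\big[-\log\big(\hat T\,\mathrm{softmax}(Wf(x)+\beta)\big)_y\big].\tag{2}$$

**Theorem 2 (Identifiability from one noisy label).** *Let Assums. 2 hold.*

*(a) If $\mathcal V$ is shift-robust, every global minimizer of (2) has $\hat d=d$, and $f(x)$ is almost surely an invertible affine function of $z$. Up to a permutation of the classes, $\hat T=T$ and the softmax equals the clean posterior.*

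*(b) If $\mathcal V$ is not shift-robust, $z$ is bounded and $T$ has positive entries, some global minimizer has a non-affine encoder and a matrix $\hat T$ that is not a column permutation of $T$.*

**Intuition.** The noisy posterior reveals the span of the functions $e^{\langle v,z\rangle}$, $v\in\mathcal V$, up to a common factor. A nonlinear symmetry of this span must move exponents from $v$ to $v+\lambda$, with a coefficient that is affine in $v$. That coefficient has to vanish wherever $v+\lambda\notin\mathcal V$. Shift-robustness then makes it vanish everywhere.

### 3.4 From observed to hidden labels

Tab. 1 compares the three forms of supervision. Generically, corrupting the label or hiding it behind a pair costs exactly one additional class.

| Observed with the sample | Condition for affine recovery | Classes needed generically |
|---|---|---|
| Clean label (Reizinger et al., 2025) | Affine generator system | $d+1$ |
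| Noisy label (Thm. 2) | Shift-robust system | $d+2$ |
| Second view (Thm. 1) | $\mu$ not exceptional | $d+2$ |

*Table 1: Conditions for identifiability by cross-entropy minimization. The last two rows are exact under the hypotheses of part (b) of the respective theorem.*

## 4 Examples

**Three classes on a line.** Let $d=1$. The set $\{0,1,3\}$ is shift-robust, so both theorems give identifiability. The set $\{0,1,2\}$ is not, so a noisy label can fail. A second view still succeeds for this set unless $\mu$ is binomial, that is, unless $\mu_1^2=4\mu_0\mu_2$.

**Unit-norm cluster vectors.** If $v$ and $v+\lambda$ are both unit vectors, then $\langle v,\lambda\rangle=-|\lambda|^2/2$. The points removed in Defn. 2 thus lie in one hyperplane. Any unit-norm system that two hyperplanes cannot cover is therefore shift-robust.

**The dot-product score.** For $\hat\mu=\mathcal N(0,I)$, the score equals $\langle f_1,f_2\rangle$ plus terms that depend on one view only. The usual contrastive score thus corresponds to an exceptional head. By Thm. 1(a), for non-exceptional $\mu$, no such model of width at most $d$ attains the optimal loss.

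## 5 Discussion

**Limitations.** Our results concern global minimizers of population losses. We give no sample complexity, optimization guarantee or experiment. The width may not exceed $d$, although $d$ is itself identified as the smallest width that attains the optimal loss. The latents need a density in $\mathbb R^d$, which excludes latents confined to a sphere. Necessity is proved for bounded latents, and some exceptional priors may become identifiable when the latents are unbounded.

**Implications for deep learning.** Two standard models of a shared cause, an unrestricted categorical variable and a Gaussian vector, are both exceptional. Their ambiguities are not representative of two-view learning. A head with more than $d+1$ classes on a $d$-dimensional representation generically removes the ambiguity without any additional regularizer.

**Conclusion.** The log-odds argument for linear identifiability extends to hidden labels. Among light-tailed priors, its only obstructions are binomial, Poisson and Gaussian components.

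**Future work.** We expect the other three Morris families to enter when the tail condition is dropped. It would also be useful to quantify how stability degrades near an exceptional prior.

## A Identifiability from two views

### A.1 Preliminaries

Write $m=\nabla\Lambda$ and $V=\nabla^2\Lambda$. At $u=z_1+z_2$, these are the posterior mean and covariance of $s$. We use four standard facts.

- **Exponential families** (Barndorff-Nielsen, 1978, Chs. 7–9). A log-Laplace transform that is finite on $\mathbb R^d$ is real analytic. If the measure lies in no hyperplane, its Hessian is positive definite, and its gradient is a diffeomorphism onto the interior of the convex hull of the support.
- **Identity theorem.** A real-analytic function on a connected open set is zero if it vanishes on a set of positive measure.
- **Sard's theorem.** For a smooth map into $\mathbb R^d$, the image of the points where the Jacobian has rank below $d$ is a null set.
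- **Engel's theorem.** A Lie algebra of nilpotent $d\times d$ matrices is strictly triangular in some basis. In particular, any product of $d$ of its elements is zero.

We write $a[s]$ for the value of an affine function $a$, and call its gradient its *slope*. Since $m$ is an open map, $a=0$ whenever $a[m(u)]=0$ on an open set of $u$. Likewise, $a=0$ whenever $a[s]=0$ holds $\mu$-almost surely. An affine change of $s$ transforms $u$ by the dual linear map and adds a linear function to $\Lambda$.

For a splitting $s=(s',s'')$, write $u=(\tau,\eta)$ and
$$\kappa(\tau\mid s'')=\log\mathbb E_\mu\big[e^{\langle s',\tau\rangle}\mid s''\big].$$
For almost every $s''$, this is finite at all rational $\tau$, and hence at all $\tau$ by convexity.

**Lemma 1 (Conditioning).** *Let $H(\tau)$ be an affine function of $s$ that depends continuously on $\tau$. If $H(\tau)[m(\tau,\eta)]=0$ for all $\tau,\eta$, then for almost every $s''$ and all $\tau$,*
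$$H(\tau)\big[\nabla\kappa(\tau\mid s''),\,s''\big]=0.$$

*Proof.* The hypothesis says that $\int H(\tau)[s]\,e^{\langle s,u\rangle}\mu(ds)=0$. Integrating out $s'$ gives, for all $\eta$,
$$\int H(\tau)\big[\nabla\kappa(\tau\mid s''),s''\big]\,e^{\kappa(\tau\mid s'')}e^{\langle s'',\eta\rangle}\mu(ds'')=0.$$
Uniqueness of Laplace transforms makes the integrand vanish almost surely for each fixed $\tau$. Apply this to all rational $\tau$ and use continuity. ∎

### A.2 Proof of Theorem 1(a)

**Step 1: The equation satisfied by global minimizers.**

Let $\mathbb P_1,\mathbb P_2$ be the laws of the views. The joint density of the latents is proportional to $q_1(z_1)q_2(z_2)e^{\Lambda(z_1+z_2)}$. By item 3 of Assums. 1, the density of the pair with respect to $\mathbb P_1\otimes\mathbb P_2$ is therefore $e^{r^*}$, where
$$r^*=\Lambda(z_1+z_2)-l_1(z_1)-l_2(z_2)$$
for almost surely finite functions $l_1,l_2$.

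Place the true partner at a uniformly random position, which does not change (1). The posterior of that position is the softmax of $r^*(x_1,x_2^j)$. By Gibbs' inequality, the loss is at least the expected entropy of this posterior. Equality holds exactly when the two softmaxes agree almost surely. It is attained by $f_k=z_k$, $\hat\mu=\mu$ and $o=-l_2$.

Since $e^{r^*}>0$, the agreement also holds almost everywhere for the product of the marginals. Taking the log-odds of two candidates and using Fubini's theorem, it is equivalent to $r-r^*$ being a function of $x_1$ alone. Thus $(f_1,f_2,\hat\mu)$ is optimal for some offset if and only if, for some measurable $\phi_1,\phi_2$,
$$\Lambda(z_1+z_2)=\hat\Lambda\big(f_1(x_1)+f_2(x_2)\big)+\phi_1(x_1)+\phi_2(x_2)\qquad \mathbb P_1\otimes\mathbb P_2\text{-a.e.}\tag{3}$$

**Step 2: The encoders are locally analytic functions of the latents.**

For almost every $x_2$, (3) holds for almost every $x_1$. The law of $m(z_2)$ has a density. We can therefore choose $d+1$ such points $x_2^0,\dots,x_2^d$, with latents $\zeta_j$, so that the $m(\zeta_j)$ are affinely independent. For $j=1,\dots,d$, put
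$$F_j(z)=\Lambda(z+\zeta_j)-\Lambda(z+\zeta_0),$$
$$\hat F_j(y)=\hat\Lambda\big(y+f_2(x_2^j)\big)-\hat\Lambda\big(y+f_2(x_2^0)\big)+\phi_2(x_2^j)-\phi_2(x_2^0).$$
Then $F(z_1)=\hat F(f_1(x_1))$ almost surely.

The matrix $DF(0)$ is invertible, so $DF$ is invertible almost everywhere and $F(z_1)$ has a density. By Sard's theorem, $D\hat F$ has rank $d$ at $f_1(x_1)$ almost surely. Hence $\hat d=d$. The rows of $D\hat F$ are differences of means of tilts of $\hat\mu$, so $\hat\mu$ lies in no hyperplane.

Cover the regular points of $\hat F$ by countably many open sets on which $\hat F$ has an analytic inverse. One of them contains $f_1(x_1)$ with positive probability. Composing its inverse with $F$ and restricting to a ball $O_1$ gives an analytic map $\psi_1:O_1\to\mathbb R^d$ with invertible Jacobian. The ball can be chosen so that $z_1\in O_1$ and $f_1=\psi_1(z_1)$ on a set $S_1$ of positive probability. By (3) at $x_2^0$, we also have $\phi_1=\alpha_1(z_1)$ almost surely on $S_1$, with $\alpha_1$ analytic on $O_1$.

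Construct $O_2,S_2,\psi_2,\alpha_2$ in the same way. Then
$$\Lambda(z_1+z_2)=\hat\Lambda\big(\psi_1(z_1)+\psi_2(z_2)\big)+\alpha_1(z_1)+\alpha_2(z_2)\tag{4}$$
holds on a subset of $O_1\times O_2$ of positive measure, and hence on all of $O_1\times O_2$.

**Step 3: Eliminating the learned head.**

For $e\in\mathbb R^d$, define a vector field and an affine function of $s$ by
$$\xi_k^e(z)=D\psi_k(z)^{-1}e,\qquad P_k^e(z)[s]=\langle\xi_k^e(z),\,s-\nabla\alpha_k(z)\rangle.$$
Differentiating (4) in $z_k$ along $\xi_k^e$ gives
$$P_k^e(z_k)[m(z_1+z_2)]=\langle e,\nabla\hat\Lambda(\psi_1(z_1)+\psi_2(z_2))\rangle.\tag{5}$$
The right side does not depend on $k$. So $(P_1^e,P_2^e)$ solves the *linear* equation
$$P_1(z_1)[m(z_1+z_2)]=P_2(z_2)[m(z_1+z_2)]\quad\text{on }O_1\times O_2.\tag{6}$$
Let $\mathfrak g$ be the space of solutions of (6) in which each $P_k$ is a real-analytic map from $O_k$ to the complex-valued affine functions.

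*The space $\mathfrak g$ is finite-dimensional.* Fix $z^*\in O_1$, and choose $y_0,\dots,y_d\in O_2$ with $m(z^*+y_j)$ affinely independent. Suppose that $P_2(y_j)=0$ for all $j$. For $z$ near $z^*$, the function $P_1(z)$ then vanishes on the affine generator system $\{m(z+y_j)\}$. So $P_1=0$ near $z^*$, and hence on $O_1$. Now (6) gives $P_2=0$. Thus $\dim\mathfrak g\le(d+1)^2$.

*The space $\mathfrak g$ is closed under differentiation.* Moving $(z_1,z_2)$ in the direction $(v,-v)$ fixes $m(z_1+z_2)$. So the commuting operators
$$\mathcal D_v(P_1,P_2)=(\partial_vP_1,-\partial_vP_2)$$
preserve $\mathfrak g$. If all of them are nilpotent, every element of $\mathfrak g$ is polynomial. Otherwise they have a joint eigenvector with eigenvalues $\langle\lambda,v\rangle$, for some $\lambda\in\mathbb C^d\setminus\{0\}$, where the pairing is bilinear. This eigenvector has the form $(e^{\langle\lambda,z\rangle}a,\ e^{-\langle\lambda,z\rangle}b)$. By (6) and analyticity,
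$$e^{\langle\lambda,u\rangle}\,a[m(u)]=b[m(u)]\qquad\text{for all }u\in\mathbb R^d.\tag{7}$$
The affine functions $a,b$ are both nonzero, since by (7) one vanishes only if the other does.

**Step 4: Equation (7) forces a binomial or Poisson component.**

*Neither side of (7) has a zero.* Suppose both vanish at $u_0$, and put $c=e^{\langle\lambda,u_0\rangle}a-b$. Differentiating (7) at $u_0$ shows that $V(u_0)$ annihilates the slope of $c$. Also $c[m(u_0)]=0$, so $c=0$. Then $(e^{\langle\lambda,u\rangle}-e^{\langle\lambda,u_0\rangle})\,a[m(u)]$ vanishes identically. This is impossible, as both factors are nonzero analytic functions.

*The vector $\lambda$ is real.* The set $m(\mathbb R^d)$ is convex, so $a$ and $b$ map it to convex subsets of $\mathbb C\setminus\{0\}$. Each such subset lies in a closed half-plane whose boundary passes through $0$. Hence $a[m(u)]$ and $b[m(u)]$ have bounded continuous arguments. By (7), the difference of these arguments is $\operatorname{Im}\langle\lambda,u\rangle$ plus a constant. So $\operatorname{Im}\lambda=0$. Taking real or imaginary parts, we may assume that $a$ and $b$ are real.

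*Solving for the conditional law.* Choose coordinates with $s'$ scalar and $\langle\lambda,u\rangle=\tau$. Write $a[s]=a_1s'+\tilde a(s'')$ and $b[s]=b_1s'+\tilde b(s'')$. Lem. 1 gives
$$e^\tau\big(a_1\kappa'(\tau\mid s'')+\tilde a(s'')\big)=b_1\kappa'(\tau\mid s'')+\tilde b(s'').$$
If $a_1=b_1=0$, then $\tilde a=\tilde b=0$ almost surely, which contradicts $a\ne0$. Replacing $(a,b,\lambda)$ by $(b,a,-\lambda)$ if necessary and rescaling, we may assume $b_1=1$. Take $b[s]$ as the new coordinate $s'$. With the affine function $\rho=\tilde a-a_1\tilde b$, the equation becomes
$$(1-a_1e^\tau)\,\kappa'(\tau\mid s'')=\rho(s'')\,e^\tau.$$

- If $a_1>0$, setting $\tau=-\log a_1$ gives $\rho(s'')=0$. Then $\kappa=0$ and $s'=0$ almost surely, which Assums. 1 exclude.
- If $a_1=0$, then $\kappa=\rho(s'')(e^\tau-1)$, and $\rho(s'')\ge0$ by convexity. This is case (P).
- If $a_1<0$, then $e^\kappa=(1-p+pe^\tau)^{n(s'')}$, with $p=|a_1|/(1+|a_1|)$ and $n=\rho/|a_1|$. The function $e^\kappa$ extends to an entire function of $\tau$. Its logarithmic derivative has residue $n(s'')$ at each zero of $1-p+pe^\tau$, so $n(s'')$ is a nonnegative integer. This is case (B).

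Since $\mu$ is not exceptional, every element of $\mathfrak g$ is polynomial.

**Step 5: The polynomial case.**

The space $\mathfrak g$ is closed under real and imaginary parts, so we work with real elements. Call an affine vector field $X$ a *symmetry* if $\langle X(u),m(u)\rangle$ is affine in $u$.

By (6), a constant element of $\mathfrak g$ has $P_1=P_2$. An element of degree at most one therefore has $\partial_vP_1=-\partial_vP_2$. So $P_1(z_1)-P_2(z_2)=H(u)$ depends only on $u=z_1+z_2$, and does so affinely. Since $H(u)[m(u)]=0$, the slope of $H(u)$ is a symmetry.

We claim that either $D\psi_1$ and $D\psi_2$ are equal and constant, or the following holds.

> **(S)** There are symmetries $X_v(u)=Q(v,u)+Rv$, $v\in\mathbb R^d$, not all zero, with $R$ linear and $Q$ symmetric bilinear, such that $\langle X_v(u),V(u)w\rangle$ is symmetric in $v,w$ for every $u$.

*Case 1: some element has degree at least two.* Applying the operators $\mathcal D_v$ produces an element $P$ of degree exactly two. Since $\mathcal D_v\mathcal D_wP$ is constant, $\partial_v\partial_wP_1=\partial_v\partial_wP_2$. Let $H_v$ and $X_v$ be the function and the symmetry attached to $\mathcal D_vP$. Then $\partial_wH_v=\partial_v\partial_wP_1$, so $Q$ is symmetric. Differentiating $H_v(u)[m(u)]=0$ gives
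$$\langle X_v(u),V(u)w\rangle=-(\partial_v\partial_wP_1)[m(u)].$$
This is symmetric in $v,w$ and not identically zero, so (S) holds.

*Case 2: every element has degree at most one.* Parametrize $e$ by $v=\xi_1^e(z^*)$. The element $(P_1^e,P_2^e)$ gives the symmetry
$$X_v(z_1+z_2)=\xi_1^e(z_1)-\xi_2^e(z_2),$$
whose linear part is $Q(v,\cdot)=D\xi_1^e$. The $\xi_1^e$ are coordinate vector fields, so they commute. At $z^*$, this says $Q(v,w)=Q(w,v)$.

Differentiating (5) for $k=1$ along $\xi_2^{e'}$ gives $\langle\xi_1^e,V\xi_2^{e'}\rangle=\langle e,\nabla^2\hat\Lambda\,e'\rangle$, which is symmetric in $e,e'$. At $z_1=z^*$, this says that $\langle v,V(u)(w-X_w(u))\rangle$ is symmetric in $v,w$. That holds on an open set of $u$, and hence for all $u$. So (S) holds unless every $X_v$ is zero. In that event $\xi_1^e(z_1)=\xi_2^e(z_2)$ for all $e,z_1,z_2$, so the two Jacobians are equal and constant. The claim follows.

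**Step 6: Property (S) forces a Gaussian component.**

*The linear part of a symmetry has imaginary spectrum.* Let $X(u)=Cu+c$ satisfy $\langle X(u),m(u)\rangle=\langle\gamma,u\rangle+\delta$. Differentiation gives $VX=\gamma-C^\top m$. Let $u_t$ be a trajectory of $X$, put $m_t=m(u_t)$, and let $\Lambda^*$ be the convex conjugate of $\Lambda$. Then
$$\dot m_t=\gamma-C^\top m_t,\qquad \tfrac{d}{dt}\Lambda^*(m_t)=\langle u_t,\dot m_t\rangle=\langle c,m_t\rangle-\delta.$$
For each $\varepsilon>0$, we have $\Lambda^*(y)\ge|y|/\varepsilon-\max_{|u|\le1/\varepsilon}\Lambda(u)$. So for some constant $M_\varepsilon$ and all $t\ge0$,
$$|m_t|\le M_\varepsilon+\varepsilon\int_0^t\big(|c|\,|m_{t'}|+|\delta|\big)\,dt'.$$
By Grönwall's inequality, $m_t$ grows more slowly than every exponential. The difference of two trajectories is $e^{-tC^\top}(m_0-\tilde m_0)$, and the vectors $m_0-\tilde m_0$ span $\mathbb R^d$. So $C$ has no eigenvalue with negative real part. The same argument applies to $-X$.

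*Products of the maps $Q_v=Q(v,\cdot)$ vanish.* Symmetries form a Lie algebra, because affine vector fields map affine functions to affine functions. Their linear parts therefore form a matrix Lie algebra. On it, $\operatorname{tr}C^2\le0$, with equality exactly when $C$ is nilpotent. The nilpotent elements are thus the radical of the invariant semidefinite form $\operatorname{tr}(CC')$, so they form an ideal.

By (S), $Q_u+R$ is self-adjoint for the inner product $V(u)$ and has real spectrum. Scaling $u$ to infinity shows that $Q_u$ has real spectrum. It is also the linear part of the symmetry $X_u$, so it is nilpotent. By Engel's theorem, every product of $d$ maps $Q_v$ is zero.

*The values of $Q$ lie in $\ker R$.* Choose coordinates with $V(0)=I$, so that $R$ is symmetric. Put $E_0=\ker R$, $E=E_0^\perp$ and $\Gamma=\nabla^3\Lambda(0)$. The Hessian of $\langle X_v,m\rangle$ vanishes, which at $0$ reads
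$$\Gamma(Rv,w,y)+\langle Q(v,w),y\rangle+\langle Q(v,y),w\rangle=0.\tag{8}$$
Add the instances $(v,w,y)$ and $(w,v,y)$ of (8), and subtract the instance $(y,v,w)$:
$$2\langle Q(v,w),y\rangle=-\Gamma(Rv,w,y)-\Gamma(v,Rw,y)+\Gamma(v,w,Ry).\tag{9}$$
For $v\in E_0$, (8) makes the nilpotent map $Q_v$ skew-symmetric, so $Q_v=0$. Since some $X_v$ is nonzero, $E\ne0$.

For $v\in E$, let $\bar Q_v:E\to E$ be $Q_v$ followed by orthogonal projection onto $E$. Each $Q_v$ annihilates $E_0$, so products of $d$ maps $\bar Q_v$ also vanish. Let $B=\{v\in E:\bar Q_v=0\}$.

For $v\in B$, (8) gives $\Gamma(Rv,E,E)=0$. Applying (9) to $Rv$ then yields
$$2\langle Q(Rv,w),y\rangle=-\Gamma(R^2v,w,y)\qquad(w,y\in E).$$
So $\bar Q_{Rv}$ is symmetric and nilpotent, and hence zero. Thus $RB\subseteq B$. As $R$ is injective on $E$, we get $RB=B$, and therefore $\Gamma(B,E,E)=0$. Now (9) with $y\in B$ shows that the image of every $\bar Q_v$ is orthogonal to $B$.

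Suppose that some $\bar Q_v$ is nonzero. Take a nonzero vector $y=\bar Q_{v_1}\cdots\bar Q_{v_j}w$ with $j\ge1$ maximal. Then $\bar Q_yv=\bar Q_vy=0$ for all $v\in E$, so $y\in B$. But $y$ is orthogonal to $B$, a contradiction. Hence $Q$ takes its values in $E_0$.

*Reading off the Gaussian.* Split $u=(\tau,\eta)$, $s=(s',s'')$ and $m=(m',m'')$ along $E\oplus E_0$. For $v\in E$,
$$\langle X_v(u),m(u)\rangle=\langle Rv,m'(u)\rangle+\langle Q(v,\tau),m''(u)\rangle.$$
This function is affine in $u$. Its derivative at $0$ in a direction $w\in E_0$ is $\langle Rv,w\rangle=0$, so it does not depend on $\eta$. Since $R$ is invertible on $E$, we can solve for $m'$:
$$m'(u)=c+\Sigma(m''(u))\,\tau,$$
with a constant $c$ and an affine matrix-valued function $\Sigma$. Lem. 1, applied to each coordinate, gives $\nabla\kappa(\tau\mid s'')=c+\Sigma(s'')\tau$. So $s'-c$ given $s''$ has law $\mathcal N(0,\Sigma(s''))$, which is case (G).

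**Step 7: From local to global.**

Since $\mu$ is not exceptional, Steps 4–6 give $\psi_k(z)=Az+c_k$ with $A$ invertible. Put $c=c_1+c_2$. The mixed derivative of (4) gives $V(u)=A^\top\nabla^2\hat\Lambda(Au+c)A$, first on an open set and then everywhere. Hence, for some $\gamma$ and $\delta$,
$$\Lambda(u)=\hat\Lambda(Au+c)+\langle\gamma,u\rangle+\delta.\tag{10}$$

Let $f_k^*=Az_k+c_k$. By (3) and (10), $\hat\Lambda(f_1+f_2)-\hat\Lambda(f_1^*+f_2^*)$ is almost everywhere a function of $x_1$ plus a function of $x_2$. It vanishes on $S_1\times S_2$, so the second function is almost surely constant on $S_2$. For almost every $x_1$, the analytic function
$$y\mapsto\hat\Lambda(f_1(x_1)+y)-\hat\Lambda(f_1^*(x_1)+y)$$
is therefore constant on a set of positive measure, and so is constant. Since $\nabla\hat\Lambda$ is injective, $f_1(x_1)=f_1^*(x_1)$. The same argument applies to $f_2$.

Finally, the true posterior has log-Laplace transform $t\mapsto\Lambda(u+t)-\Lambda(u)$, where $u=z_1+z_2$. By (10), this is the log-Laplace transform of $A^\top w+\gamma$ under the learned posterior. ∎

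### A.3 Proof of Theorem 1(b)

Use the coordinates of Defn. 1 and write $z_k=(\tau_k,\eta_k)$. Suppose that, on the ranges of the latents,
$$\kappa(\tau_1+\tau_2\mid s'')=\hat\kappa\big(\chi_1(\tau_1)+\chi_2(\tau_2)\mid s''\big)+h_1(\tau_1)[s'']+h_2(\tau_2)[s''],\tag{11}$$
where $h_k(\tau)$ is affine in $s''$ with slope $\ell_k(\tau)$. Let $\hat\mu$ have the same $s''$-marginal as $\mu$, and conditional log-Laplace transform $\hat\kappa$. Exponentiate (11) and integrate against $e^{\langle s'',\eta_1+\eta_2\rangle}\mu(ds'')$. This shows that the encoders
$$f_k=\big(\chi_k(\tau_k),\ \eta_k+\ell_k(\tau_k)\big)$$
satisfy (3), so they are optimal by Step 1. We now give (11) in each case, with $\hat\kappa=\kappa$ except in the last.

**Binomial.** Put $b(\tau)=(\sqrt{1-p},\sqrt p\,e^\tau)$, so that $\kappa(\tau_1+\tau_2\mid s'')=n(s'')\log\langle b(\tau_1),b(\tau_2)\rangle$. Rotate $b(\tau)$ by a small positive angle, which preserves the inner product. The entries stay positive on a half-line containing the ranges of $\tau_1$ and $\tau_2$. The rotated vector can therefore be written as $e^{\theta(\tau)}b(\chi(\tau))$. Take $\chi_k=\chi$ and $h_k=n(s'')\theta(\tau)$. The function $\chi$ is not affine, since it is nonconstant and has a finite limit at $-\infty$.

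**Poisson.** Take $\chi_k=\log(1+e^\tau)$ and $h_k=-\rho(s'')(e^\tau+\tfrac12)$.

**Gaussian with nonconstant $\Sigma$.** Take $\chi_1=2\tau$ and $\chi_2=\tau/2$, with $h_1=-\tfrac32\tau^\top\Sigma(s'')\tau$ and $h_2=\tfrac38\tau^\top\Sigma(s'')\tau$. Then $\ell_1$ is a nonzero quadratic map.

**Gaussian with constant $\Sigma$.** Whiten $s'$ and move all but one of its coordinates into $s''$, so that $\kappa=\tau^2/2$. Take the Poisson head $\hat\kappa=e^\tau-1$ and $\chi_k=\log(\tau+M)$, with $M$ larger than the bound on the latents. Both sides of (11) have the cross term $\tau_1\tau_2$, and the remaining terms define $h_1,h_2$.

In each case, $f_1$ is a non-affine analytic function of $z_1$ on a connected open set. It therefore agrees with no affine map on a set of positive measure. ∎

These minimizers define DGPs, as claimed after Thm. 1. Each $f_k$ is a diffeomorphic image of $z_k$, and (3) writes the joint density of $(f_1,f_2)$ as $\hat q_1(f_1)\hat q_2(f_2)\int e^{\langle w,f_1+f_2\rangle}\hat\mu(dw)$. This has the form required by Assums. 1.

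### A.4 Proof of Corollary 1

The measures $\mu$ and $\nu$ have the same null sets. Since $s'$ cannot be almost surely zero, cases (P) and (G) have unbounded support. A bounded exceptional prior is therefore of type (B). There $s'$ is integer-valued, which proves item 1.

For finite support $\mathcal V$ in case (B), let $\lambda$ be the unit step in $s'$. Every $v\in\mathcal V$ with $v+\lambda\notin\mathcal V$ lies on the hyperplane $s'=n(s'')$, so $\mathcal V$ is not shift-robust. For almost every configuration, any $d+1$ points are affinely independent and all nonzero differences are distinct. Each $\lambda$ then removes at most one point in Defn. 2, which leaves an affine generator system when $K\ge d+2$. This proves item 2.

For item 3, map the support to the origin and the $d$ standard basis vectors. Given $s_2,\dots,s_d$, the coordinate $s_1$ is binomial with $n=1-\sum_{i\ge2}s_i$. ∎

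## B Identifiability from one noisy label

Write $e_v(z)=e^{\langle v,z\rangle}$ and $\mathcal E=\operatorname{span}\{e_v:v\in\mathcal V\}$. The clean posterior is $p_c(z)\propto\omega_c\,e_{v_c}(z)$, with constants $\omega_c>0$. Let $\hat p$ be the learned softmax. The true model is available to the learner, so by Gibbs' inequality a learner minimizes (2) exactly when $\hat T\hat p=Tp$ almost surely.

### B.1 Proof of Theorem 2(a)

**Step 1: The two posteriors are linearly related.** Distinct exponentials are linearly independent on every set of positive measure. The vectors $p(z)$ therefore span $\mathbb R^K$, even after a null set is discarded. So the range of $\hat T$ contains that of $T$. Hence $\hat T$ has rank $K$, and $T=\hat TG$ for an invertible matrix $G$ whose columns sum to one. It follows that $\hat p=Gp(z)$ almost surely.

**Step 2: Solving for the encoder.** Choose a ball $O$ of positive probability on which $Gp(z)$ has positive entries. Since $\mathcal V$ is an affine generator system, $p$ is an immersion. The log-odds of $Gp(z)$ are therefore an analytic immersion of $O$.

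On a set of positive measure, these log-odds lie in the image of the affine map
$$y\mapsto\big(\langle w_j-w_1,y\rangle+\beta_j-\beta_1\big)_{j=2}^K.$$
By the identity theorem, they do so on all of $O$. This image thus has dimension at least $d$, so $\hat d=d$ and the affine map is injective. Inverting it gives an analytic map $\psi$, with invertible Jacobian, such that $\mathrm{softmax}(W\psi+\beta)=Gp$ on $O$. Clearing the normalizers, we obtain an analytic function $\alpha$ with
$$e^{\alpha(z)+\langle w_j,\psi(z)\rangle+\beta_j}=\sum_cG_{jc}\,\omega_c\,e_{v_c}(z),\qquad j=1,\dots,K.\tag{12}$$

**Step 3: The encoder is locally affine.** Fix $t\in\mathbb R^d$ and put $\xi=D\psi^{-1}t$. The functions in (12) form a basis of $\mathcal E$. They are eigenfunctions of the operator $\langle\xi,\nabla\rangle-\langle\xi,\nabla\alpha\rangle$, so this operator preserves $\mathcal E$. It sends $e_v$ to $P(z)[v]\,e_v$, where $P(z)[s]=\langle\xi(z),s-\nabla\alpha(z)\rangle$. Therefore
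$$P(z)[v]\in\operatorname{span}\{e^{\langle v'-v,z\rangle}:v'\in\mathcal V\}\qquad\text{for each }v\in\mathcal V.$$
An affine function is determined linearly by its values on $\mathcal V$. So $P(z)=\sum_\lambda e^{\langle\lambda,z\rangle}a_\lambda$ is a finite sum with affine coefficients $a_\lambda$. By independence of exponentials, $a_\lambda[v]=0$ whenever $v+\lambda\notin\mathcal V$. Shift-robustness gives $a_\lambda=0$ for all $\lambda\ne0$. Thus $P$ is constant for every $t$, which makes $\psi$ and $\alpha$ affine.

**Step 4: Conclusion.** Each function in (12) is now a single exponential, so each row of $G$ has one nonzero entry. Since $G$ is invertible and its columns sum to one, it is a permutation matrix. This identifies $T$ and the clean posterior. The log-odds of $\hat p=Gp$ are then almost surely an injective affine function of $z$. Inverting the affine map of Step 2 shows that $f(x)$ is an invertible affine function of $z$. ∎

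### B.2 Proof of Theorem 2(b)

Since $\mathcal V$ is not shift-robust, there are $\lambda\ne0$ and a nonzero affine function $a[s]=\langle\bar a,s\rangle+a_0$ that vanishes at every $v\in\mathcal V$ with $v+\lambda\notin\mathcal V$. At least one such $v$ exists, so $\bar a\ne0$.

The operator $e^{\langle\lambda,z\rangle}(\langle\bar a,\nabla\rangle+a_0)$ sends $e_v$ to $a[v]\,e_{v+\lambda}$. It therefore acts on the vector $\mathbf e=(e_v)_{v\in\mathcal V}$ by a nonzero nilpotent matrix $J$.

Let $\varphi_t$ be the flow of the vector field $e^{\langle\lambda,z\rangle}\bar a$. For small $t$, it is defined and analytic on a ball containing the range of $z$. Put
$$\theta_t(z)=\int_0^ta_0\,e^{\langle\lambda,\varphi_{t'}(z)\rangle}\,dt'.$$
The vector $Y_t=e^{\theta_t(z)}\mathbf e(\varphi_t(z))$ solves $\dot Y_t=JY_t$, so it equals $e^{tJ}\mathbf e(z)$. The noisy posterior is thus proportional to
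$$T\operatorname{diag}(\omega)\,\mathbf e(z)\ \propto\ T\operatorname{diag}(\omega)\,e^{-tJ}\,\mathbf e(\varphi_t(z)).$$
For small $t\ne0$, the matrix on the right has positive entries. Normalizing its columns writes it as $\hat T\operatorname{diag}(\hat\omega)$, with $\hat T$ column-stochastic. So $f=\varphi_t(z)$, $w_c=v_c$, $\beta_c=\log\hat\omega_c$ and $\hat T$ form a global minimizer.

The map $\varphi_t$ is not affine for small $t\ne0$, because $(\varphi_t-\mathrm{id})/t$ converges to a non-affine vector field. By analyticity, it agrees with no affine map on a set of positive measure. If $\hat T$ were a column permutation of $T$, injectivity of $T$ would make $e^{-tJ}$ a scaled permutation matrix, and hence diagonalizable over $\mathbb C$. This is impossible, since $e^{-tJ}$ is unipotent and differs from the identity. ∎
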